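# Kernel estimation for censored data with the kernel chosen in hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized sup-norm random error of the kernel estimator of a lifetime density is known to tend to 1 uniformly in the bandwidth $h$ and in the kernel, when the kernels have a common compact support and total variation at most a fixed $M$. We ask how far this error can be moved by choosing the kernel after seeing the data, when $M$ may grow with the sample size $n$. Assume that the density is continuous and positive, that $h\to0$ and $nh/\log n\to\infty$, and that $M=o(\sqrt{nh\log(1/h)}/\log n)$. We prove that the smallest normalized error is
$$\Big(1-\frac{\log\log M}{\log(1/h)}\Big)_+^{1/2}+o_{\mathbb P}(1),$$
uniformly in $h$ and $M$, and we find the smallest error among kernels of prescribed $L^2$ norm. In this range, the largest normalized error tends to 1 if and only if $M=o(\log(1/h))$, whereas the smallest does so if and only if $\log\log M=o(\log(1/h))$. The main tool is a coupling inequality for moving averages of white noise whose kernel may depend on the noise in any way.

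**AMS 2020 Classification:** 62G07, 62G15, 62N02, 60G15, 60E15.

**Keywords and phrases:** Kernel density estimation, right censorship model, law of the logarithm, data-dependent kernels, transportation inequalities, convergence in probability.

## 1 Introduction and main results

### 1.1 An outline of the results

Consider independent and identically distributed [iid] positive lifetimes with continuous distribution function [df] $F$. They are censored on the right by iid positive times, independent of the lifetimes, with continuous df $G$. Set $H:=1-(1-F)(1-G)$, and fix $J:=[A,B]\subset[0,\infty)$ with $H(B)<1$. We assume that $F$ has a density $f$ which is continuous and positive on $J$. Fix a nondegenerate interval $I:=[x_0,x_1]\subset(A,B)$, and put
$$\sigma(x):=\{f(x)/(1-G(x))\}^{1/2}.$$
Let $F_n$ be the Kaplan–Meier estimator based on $n$ observations, kept constant beyond the largest one.

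Ouadah [14] proved a law of the logarithm for the kernel estimator of $f$ which is uniform over all kernels of total variation at most $M$. This law has two halves. No kernel makes the error larger than the limiting constant, and no kernel makes it smaller, even if it is picked with full knowledge of the sample and of $F$. We ask how much each half depends on the bound $M$, and what replaces the second half when it fails.

The answers are given in §1.2 (Theorems 1 and 2). They rest on a coupling inequality, stated in §1.3 (Theorem 3). The proofs are in §2.1 and §2.2. In §3 we treat failure rates, certainty bands and integral functionals.

### 1.2 Kernel lifetime density estimation

Write $V(K):=\int_{\mathbb R}|dK|$. Let $\mathcal K_M$ be the class of right-continuous functions $K$ that vanish outside $[-\frac12,\frac12]$ and satisfy $\int K=1$ and $V(K)\le M$. Every such kernel has $\|K\|_2\ge1$. Set
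$$f_{n,K,h}(x):=\frac1h\int K\Big(\frac{x-t}h\Big)dF_n(t),$$
$$D_n^\pm(K,h):=\Big\{\frac{nh}{2\log(1/h)}\Big\}^{1/2}\sup_{x\in I}\frac{\pm\{f_{n,K,h}(x)-\mathbb Ef_{n,K,h}(x)\}}{\sigma(x)},$$
and $D_n:=\max(D_n^+,D_n^-)$. The symbol $D_n^\star$ stands for any one of $D_n^+,D_n^-,D_n$.

Let $\mathcal H_n:=[a_n,b_n]$, where $0<a_n\le b_n<1$ and
$$b_n\to0,\qquad na_n/\log n\to\infty.\tag{1}$$
Given positive constants $\varepsilon_n\to0$, define
$$\mathcal P_n:=\Big\{(h,M):\ h\in\mathcal H_n,\ \ 3\le M\le\varepsilon_n\frac{\sqrt{nh\log(1/h)}}{\log n}\Big\}.\tag{2}$$
Under (1), the fraction in (2) tends to infinity uniformly on $\mathcal H_n$. So, if $\varepsilon_n\to0$ slowly enough, every fixed $M\ge3$ is eventually allowed on the whole of $\mathcal H_n$. Finally, let
$$\kappa(h,M):=\Big(1-\frac{\log\log M}{\log(1/h)}\Big)_+^{1/2}.$$

**Theorem 1** *Assume (1). Then, as $n\to\infty$,*
$$\sup_{(h,M)\in\mathcal P_n}\Big|\inf_{K\in\mathcal K_M}\frac{D_n^\star(K,h)}{\|K\|_2}-\kappa(h,M)\Big|=o_{\mathbb P}(1).\tag{3}$$
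*Moreover, for each fixed $\rho\ge1$,*
$$\sup_{\substack{(h,M)\in\mathcal P_n\\ M\ge2\rho^2}}\Big|\inf_{\substack{K\in\mathcal K_M\\ \|K\|_2=\rho}}D_n^\star(K,h)-\max\{1,\rho\,\kappa(h,M)\}\Big|=o_{\mathbb P}(1).\tag{4}$$

The other half of the law breaks down much earlier.

**Theorem 2** *Assume (1).*

(i) *If $\mu_n\to0$, then*
$$\sup_{\substack{(h,M)\in\mathcal P_n\\ M\le\mu_n\log(1/h)}}\ \sup_{K\in\mathcal K_M}\Big|\frac{D_n^\star(K,h)}{\|K\|_2}-1\Big|=o_{\mathbb P}(1).$$

(ii) *Let $0<\mu\le4$. Along any sequence $(h_n,M_n)\in\mathcal P_n$ with $M_n\ge\mu\log(1/h_n)$,*
$$\sup_{K\in\mathcal K_{M_n}}\frac{D_n^\star(K,h_n)}{\|K\|_2}\ge(1+\mu/8)^{1/2}+o_{\mathbb P}(1).$$

Passing to subsequences, we obtain the two thresholds.

**Corollary 1** *Assume (1), and let $(h_n,M_n)\in\mathcal P_n$. Then*
$$\sup_{K\in\mathcal K_{M_n}}\frac{D_n^\star(K,h_n)}{\|K\|_2}\xrightarrow{\mathbb P}1\iff M_n=o(\log(1/h_n)),$$
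$$\inf_{K\in\mathcal K_{M_n}}\frac{D_n^\star(K,h_n)}{\|K\|_2}\xrightarrow{\mathbb P}1\iff \log\log M_n=o(\log(1/h_n)).$$

**Remark 1** 1°) For $\rho^2\le3/2$, the kernels used to attain (4) are nonnegative and symmetric. The drop in the error therefore needs neither signed kernels nor a large variance.

2°) Take $M_n=n^p$ with $0<p<1/2$, and suppose that $\log(1/h_n)/\log\log n\to c\in(0,\infty)$. The infimum in (3) then tends to $(1-1/c)_+^{1/2}$. The same parameter $c$ governs the almost sure theory for a single kernel in Deheuvels and Einmahl [4]. It is absent from the in-probability law of [14], and it returns once the class of kernels is polynomially large.

3°) For $h_n=n^{-p}$ with $0<p<1$, we have $\kappa\to1$ throughout the range (2), which reads $M=o(\{nh_n/\log n\}^{1/2})$. This range has the optimal order for $D_n^-$. Indeed, we show in §2.1.4 that, for any $h_n\in\mathcal H_n$,
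$$M_n\Big\{\frac{\log(1/h_n)}{nh_n}\Big\}^{1/2}\to\infty\quad\Longrightarrow\quad\inf_{K\in\mathcal K_{M_n}}\frac{D_n^-(K,h_n)}{\|K\|_2}\le o_{\mathbb P}(1).\tag{5}$$
We make no claim about $D_n^+$ or $D_n$ outside $\mathcal P_n$.

We now compare these results with earlier work. For one kernel and one bandwidth sequence, the law of the logarithm is due to Stute [17]. Under censoring it is due to Diehl and Stute [6] and Deheuvels and Einmahl [4]. Uniformity in the bandwidth was developed by Einmahl and Mason [9], Varron [20], and Deheuvels and Ouadah [5]. Mason [12] treated fixed classes of kernels subject to entropy conditions. Theorem 1 of [14], for kernels with a common support, is the case of fixed $M$ in Theorem 2 (i).

In these exact laws the kernel, or the class of kernels, is fixed, and the best and the worst kernel have the same normalized limit. Chernozhukov, Chetverikov and Kato [3] allow classes that vary with $n$, but study the supremum over the class. The supremum is accessible by standard Gaussian methods, which is how we bound it in Theorem 2. Our main contribution concerns the infimum, for which we know of no earlier result with a growing class, even without censoring. The difficulty is that $\mathcal K_M$ has metric entropy at least of order $M$, while (3) says that its effective complexity is only $\log M$.

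### 1.3 A coupling inequality

Let $\mathcal V_M$ be the class of right-continuous functions $K$ that vanish outside $[-\frac12,\frac12]$ and satisfy $\|K\|_2=1$ and $V(K)\le M$. Note that $K/\|K\|_2\in\mathcal V_M$ whenever $K\in\mathcal K_M$. For a two-sided Wiener process $W$, define pathwise
$$\xi_K(t):=\int K(t-s)\,dW(s)=\int W(t-u)\,dK(u).$$
For a fixed $K\in\mathcal V_M$, each $\xi_K(t)$ is standard normal. The next theorem bounds how far a choice of $K$ depending on $W$ can move the process away from this.

**Theorem 3** *There is an absolute constant $c_0$ with the following property. Let $T\ge3$ and $M\ge2$. Let $\mathbf K$ be any random element of $\mathcal V_M$, and $\mathcal E$ any event of positive probability, both defined on the same space as $W$. Then, on an enlarged space, there is a process $Z$ such that, under $\mathbb P(\cdot\mid\mathcal E)$, each $Z(t)$ is standard normal, and*
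$$\mathbb E\Big[\int_0^T\{\xi_{\mathbf K}(t)-Z(t)\}^2dt\ \Big|\ \mathcal E\Big]\le c_0\Big\{\log M+\log^2T+\log\frac1{\mathbb P(\mathcal E)}\Big\}.\tag{6}$$

**Remark 2** 1°) For matrices with iid Gaussian entries, the distance from the normal law of a data-dependent projection is studied by Bickel, Kur and Nadler [1], and in the Wasserstein metric by Montanari and Zhou [13]. Theorem 3 is a counterpart for convolution, where all the rows are shifts of one noise. Related $\ell_1$ estimates for Gaussian convolutions are given by Dirksen, Jung and Rauhut [7] and by Dirksen, Mendelson and Stollenwerk [8]. The latter also split vectors according to their Fourier coordinates.

2°) The proof uses Talagrand's transportation inequality [18], and the principle that the bias of a data-dependent choice is controlled by its entropy (see, e.g., Russo and Zou [16]). We apply them to groups of frequency bands, taken in decreasing order of their weight in $\mathbf K$. The resulting variables form a martingale with deterministic total variance.

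## 2 Proofs

Throughout, $L:=\log(1/h)$, $\zeta$ is a standard normal variable, and $K_0:=1_{[-1/2,1/2)}$. The letters $C,c$ denote positive constants which may change from line to line. In §2.1 they may depend on $F,G,I,J$ and on parameters declared fixed. In §2.2 they are absolute.

On classes of uniformly bounded variation, $K\mapsto\xi_K$ is continuous from $L^2$ to the topology of locally uniform convergence, as one sees by approximating $W$ by smooth functions. The extrema over kernels in our Gaussian models may therefore be taken over countable sets, and witnesses of strict inequalities may be chosen measurably. Elsewhere, probabilities may be read as outer probabilities.

### 2.1 Proofs of Theorems 1 and 2

In this section we take Theorem 3 for granted.

#### 2.1.1 Some useful facts

The first statement of Fact 1 is from Burke, Csörgő and Horváth [2] and Major and Rejtő [11]. The second is in [10, Lemma 3.2.1]. Let $d(t):=\int_0^t(1-F)^{-2}(1-G)^{-1}dF$.

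**Fact 1** *On a suitable probability space there are Wiener processes $\widetilde W_n$ such that*
$$\sup_{0\le t\le B}\big|n^{1/2}\{F_n(t)-F(t)\}-(1-F(t))\widetilde W_n(d(t))\big|=O_{\mathbb P}(n^{-1/2}\log n).$$
*Moreover, $\sup_{t\le B}|\mathbb EF_n(t)-F(t)|\le H(B)^n$.*

Part (a) of Fact 2 is Borell's inequality. Part (b) is Dudley's bound, applied with the entropy estimate $CM/\epsilon$ for differences of monotone functions bounded by $M$. See [19, Proposition A.2.1, Corollary 2.2.8 and Theorem 2.7.5].

**Fact 2** (a) *Let $S$ be the supremum of the modulus of a bounded, separable, centered Gaussian family with variances at most $v^2$. Then $\mathbb P(S>\mathbb ES+r)\le e^{-r^2/(2v^2)}$ for $r>0$.*

(b) *If $\tau$ is deterministic and $|\tau|\le2$, then $\mathbb E\sup_g|\int g\tau\,dW|\le C\sqrt M$. The supremum is over all $g$ supported by a given interval of length 2, with $\|g\|_2\le1$ and $V(g)\le M$.*

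**Fact 3** (Royen [15]) *For a centered Gaussian measure on $\mathbb R^d$, the measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.*

#### 2.1.2 Reduction to a Gaussian model

Let $\Sigma(t):=\int_A^t\sigma\,dW$ for $t\in J$. For small $h$, set
$$\eta(K,h,x):=h^{-1/2}\int K\Big(\frac{x-t}h\Big)\sigma(t)\,dW(t)=h^{-1/2}\int\Sigma(x-hu)\,dK(u),$$
$$D^\pm(K,h):=(2L)^{-1/2}\sup_{x\in I}\frac{\pm\eta(K,h,x)}{\sigma(x)},\qquad D:=\max(D^+,D^-).$$

**Lemma 1** *For a suitable Wiener process $W=W_n$,*
$$\sup_{(h,M)\in\mathcal P_n}\ \sup_{K\in\mathcal K_M}\frac{|D_n^\star(K,h)-D^\star(K,h)|}{\|K\|_2}=o_{\mathbb P}(1).$$

**Proof.** On $J$ we have $d'=\sigma^2/(1-F)^2$. Hence there is a Wiener process $W$ such that, for $t\in J$,
$$(1-F(t))\widetilde W_n(d(t))=(1-F(A))\widetilde W_n(d(A))+\Sigma(t)-\int_A^t\widetilde W_n(d(s))f(s)\,ds.$$
The last integrand is $O_{\mathbb P}(1)$ uniformly on $J$. Since $f_{n,K,h}(x)=h^{-1}\int F_n(x-hu)\,dK(u)$, Fact 1 gives, uniformly in $K$, $h\in\mathcal H_n$ and $x\in I$,
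$$\big|\sqrt{nh}\{f_{n,K,h}(x)-\mathbb Ef_{n,K,h}(x)\}-\eta(K,h,x)\big|\le O_{\mathbb P}(1)\Big\{\frac{V(K)\log n}{\sqrt{nh}}+\sqrt h\,\|K\|_1\Big\}.$$
Divide by $\sqrt{2L}\,\|K\|_2$, and use (2) together with $\|K\|_2\ge\max(1,\|K\|_1)$. □

The law of $D^\star$ does not depend on $n$. Almost sure [a.s.] statements about $D^\star$ as $h\downarrow0$ thus give statements in probability, uniform over $h\le b_n$.

We will change bandwidths by means of the dilation $K_{[\alpha]}(u):=\alpha^{-1}K(u/\alpha)$. It preserves $\int K$, and
$$\eta(K_{[\alpha]},h,x)=\frac{\eta(K,\alpha h,x)}{\sqrt\alpha},\qquad\|K_{[\alpha]}\|_2=\frac{\|K\|_2}{\sqrt\alpha},\qquad V(K_{[\alpha]})=\frac{V(K)}\alpha.\tag{7}$$
In particular,
$$\text{if }\tfrac12h'<h\le h'\text{ and }K\in\mathcal V_M,\text{ then }\eta(K,h,\cdot)=\eta(K',h',\cdot)\text{ for some }K'\in\mathcal V_{2M}.\tag{8}$$

#### 2.1.3 Three lemmas on the Gaussian model

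**Lemma 2** *For each $\mu>0$ we have, a.s.,*
$$\limsup_{h\downarrow0}\sup_{K\in\mathcal V_{\mu L}}D(K,h)\le1+C\sqrt\mu,$$
*where $C$ does not depend on $\mu$. In particular, $\limsup_{h\downarrow0}D(K,h)\le\|K\|_2$ a.s. for each fixed kernel $K$.*

**Proof.** Cover $I$ by at most $C/h$ subintervals of length at most $h$. On each of them, $\sigma$ is constant up to a factor $1+o(1)$. By Fact 2 and a union bound, for each $\epsilon>0$ and all small $h$,
$$\mathbb P\Big(\sup_{K\in\mathcal V_{3\mu L}}D(K,h)>1+\epsilon+C\sqrt\mu\Big)\le h^{\epsilon}.$$
Apply the Borel–Cantelli lemma along $h=2^{-l}$, and then (8). □

**Lemma 3** *The following statements hold a.s., for either sign.*

(a) *Fix $0<\gamma<1$ and $0<u<\sqrt{1-\gamma}$. For all small $h$, we have $D^\pm(K,h)\ge u$ for every $K\in\mathcal V_{\exp(h^{-\gamma})}$.*

(b) *$\liminf_{h\downarrow0}\inf\{D^\pm(K,h):K\in\bigcup_M\mathcal V_M\}\ge0$.*

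(c) *For each fixed $\rho\ge1$, $\liminf_{h\downarrow0}\inf\{D^\pm(K,h):K\in\bigcup_M\mathcal K_M,\ \|K\|_2\le\rho\}\ge1$.*

**Proof.** By symmetry we consider the sign $+$.

(a) Choose $\gamma'>\gamma$ and $u<u'<v$ with $v^2<1-\gamma'$, and then $0<\delta<(v-u')^2$. By continuity, there are a nondegenerate interval $I'\subset I$, with left endpoint $x'$, and a constant $\sigma_0>0$ such that $(1-\delta)\sigma_0^2\le\sigma^2\le\sigma_0^2$ in a neighborhood of $I'$.

Put $T:=|I'|/h$ and $\tau(s):=\sigma(x'+hs)/\sigma_0$. After Brownian scaling,
$$\frac{\eta(K,h,x'+ht)}{\sigma_0}=Y_K(t):=\int K(t-s)\tau(s)\,dW(s),\qquad0\le t\le T.$$
Let $\mathcal E$ be the event that $\sup_{[0,T]}Y_K<u'\sqrt{2L}$ for some $K\in\mathcal V_{\exp(h^{-\gamma'})}$. Suppose that $\mathbb P(\mathcal E)>0$, and let $\mathbf K$ be a $W$-measurable kernel which witnesses $\mathcal E$ when it occurs.

We add noise to make the model stationary. Take a Wiener process $W'$ independent of $W$, and let $W^0$ be the Wiener process with $dW^0=\tau\,dW+\sqrt{1-\tau^2}\,dW'$ on $[-\frac12,T+\frac12]$. Its moving average is $\xi^0_{\mathbf K}=Y_{\mathbf K}+R$. Given $W$, each $R(t)$ is centered normal with variance at most $\delta$.

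Apply Theorem 3 to $W^0$, $\mathbf K$ and $\mathcal E$. On $\mathcal E$,
$$\big(Z(t)-v\sqrt{2L}\big)_+\le|Z(t)-\xi^0_{\mathbf K}(t)|+\big(R(t)-(v-u')\sqrt{2L}\big)_+.$$
Set $\Psi(y):=\mathbb E(\zeta-y)_+^2$, so that $\log\Psi(y)\sim-y^2/2$ as $y\to\infty$. Squaring, integrating over $[0,T]$ and taking expectations given $\mathcal E$, we get
$$T\,\Psi(v\sqrt{2L})\le2c_0\Big\{h^{-\gamma'}+\log^2T+\log\frac1{\mathbb P(\mathcal E)}\Big\}+2T\delta\,\Psi\big((v-u')\sqrt{2L/\delta}\big).$$
The left side is $h^{-(1-v^2)+o(1)}$, and $1-v^2>\gamma'$. The last term tends to 0 by the choice of $\delta$. Hence $\mathbb P(\mathcal E)\le\exp(-h^{-\gamma'})$ for all small $h$.

Outside $\mathcal E$ we have $D^+(K,h)\ge u'$ for all $K\in\mathcal V_{\exp(h^{-\gamma'})}$, because $\sigma\le\sigma_0$ on $I'$. The Borel–Cantelli lemma along $h=2^{-l}$ and (8) now give (a).

(b) We have
$$\int_I\eta(K,h,x)\,dx=\sqrt h\int K(u)\{\Sigma(x_1-hu)-\Sigma(x_0-hu)\}\,du.$$
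This is at most $2\sqrt h\sup_J|\Sigma|$ in modulus. It is also at most $\sqrt{2L}\,D^+(K,h)\int_I\sigma$, and (b) follows.

(c) Fix $\delta>0$ and a nondegenerate compact interval $I''$ in the interior of $I$. Let $\phi:=(K_0)_{[\delta]}$. Then $K*\phi=K^\circ_{[1+\delta]}$, where $K^\circ\in\mathcal K_{M'}$ and $M':=2\rho(1+\delta)/\delta$ is fixed. By (7), uniformly for $x\in I''$,
$$\frac{\eta(K^\circ,(1+\delta)h,x)}{\sqrt{1+\delta}}=\int\phi(y)\,\eta(K,h,x-hy)\,dy\le(1+o(1))\,\sigma(x)\sqrt{2L}\,\big(D^+(K,h)\big)_+.$$
Apply (a) on $I''$, with $\gamma$ arbitrarily small, and recall that $\|K^\circ\|_2\ge1$. This bounds the $\liminf$ in (c) from below by $(1+\delta)^{-1/2}$. Let $\delta\downarrow0$. □

The next lemma shows that these bounds are attained. We modulate the box kernel and search for a frequency at which the noise happens to be small.

**Lemma 4** *Fix $\rho\ge1$, $0<\gamma<1$ and $u>\max\{1,\rho\sqrt{1-\gamma}\}$. Then, a.s., for all small $h$ there is a $K\in\mathcal K_{\exp(h^{-\gamma})}$ with $\|K\|_2=\rho$ and $D(K,h)\le u$.*

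**Proof.** If $\rho=1$, take $K_0$ and use Lemma 2. Otherwise put $a:=\sqrt{\rho^2-1}$ and, for integers $\omega\ge1$,
$$K_\omega(y):=\{1+a\sqrt2\cos(2\pi\omega y)\}K_0(y).$$
Then $\int K_\omega=1$, $\|K_\omega\|_2=\rho$ and $V(K_\omega)\le C\omega$. Choose $0<\gamma'<\gamma$ and
$$\max\{1,\rho\sqrt{1-\gamma'}\}<v<u'<u''<u.$$

*Step 1: independent trials.* Fix a small $h$. Set $T:=\lceil|I|/h\rceil$, $m:=2T^2$, $R:=\lfloor\exp(h^{-\gamma'})\rfloor$ and $\mathcal O:=\{m,2m,\dots,Rm\}$. With $\tau(s):=\sigma(x_0+hs)$, Brownian scaling gives
$$\eta(K,h,x_0+ht)=\int K(t-s)\tau(s)\,dW(s).$$
Let $\bar\tau$ be equal, on each cell of the grid $m^{-1}\mathbb Z$, to the minimum of $\tau$ on that cell. We may write
$$\tau\,dW=\bar\tau\,dW_1+(\tau^2-\bar\tau^2)^{1/2}dW_2,$$
with independent Wiener processes $W_1,W_2$. Define
$$Y_0(t):=\int_{t-1/2}^{t+1/2}\bar\tau\,dW_1,\qquad Y_\omega(t):=\sqrt2\int_{t-1/2}^{t+1/2}e^{-2\pi\mathrm i\omega s}\,\bar\tau(s)\,dW_1(s).$$
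The contribution of $W_1$ to $\eta(K_\omega,h,x_0+ht)$ is $Y_0(t)+a\,\mathrm{Re}\{e^{2\pi\mathrm i\omega t}Y_\omega(t)\}$. Its modulus is at most $|Y_0(t)|+a|Y_\omega(t)|$.

On each cell, the functions $1$, $\sqrt2\cos(2\pi\omega s)$ and $\sqrt2\sin(2\pi\omega s)$, $\omega\in\mathcal O$, are orthogonal and have equal norms. Since $m$ is even, it follows that the restrictions to the grid of $Y_0$, $\mathrm{Re}\,Y_\omega$ and $\mathrm{Im}\,Y_\omega$, $\omega\in\mathcal O$, are iid Gaussian vectors.

*Step 2: one trial succeeds.* For $0\le k<T$, let $y_k$ and $y_{k,\omega}$ be the maxima of $|Y_0|/\tau(k)$ and $|Y_\omega|/\tau(k)$ over the grid points of $[k,k+1]$. By Doob's inequality their expectations are at most $C$. Moreover, $y_k+ay_{k,\omega}$ is the supremum of a symmetric Gaussian family with variances at most $(1+o(1))\rho^2$. Fact 2 (a) gives, uniformly in $k$,
$$\mathbb P(y_k>v\sqrt{2L})\le h^{v^2+o(1)},\qquad\mathbb P(y_k+ay_{k,\omega}>u'\sqrt{2L})\le h^{u'^2/\rho^2+o(1)}.$$

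Let $p_k$ be the conditional probability of the second event given the grid values of $Y_0$. It does not depend on $\omega$. Since $v>1$ and $1-u'^2/\rho^2<\gamma'$, a union bound and Markov's inequality show that, with probability at least $1-h^c$,
$$\max_ky_k\le v\sqrt{2L}\qquad\text{and}\qquad\sum_kp_k\le\tfrac14h^{-\gamma'}.$$
On this event, $p_k\le C/\sqrt L\le1/2$ for all $k$, again by Markov's inequality. By Fact 3, for each $\omega\in\mathcal O$, the conditional probability that
$$y_k+ay_{k,\omega}\le u'\sqrt{2L}\quad\text{for all }k\tag{9}$$
is then at least $\prod_k(1-p_k)\ge\exp(-\frac12h^{-\gamma'})$. There are $R$ conditionally independent trials. So, with probability at least $1-2h^c$, (9) holds for some $\omega$. Let $\boldsymbol\omega$ be the least one. It depends on $W_1$ only.

*Step 3: the remainders.* Between grid points, the real and imaginary parts of the $Y_\omega$ vary by differences of Gaussian martingales with variance at most $C/m$. By the reflection principle, the probability that some $Y_\omega$, $\omega\in\mathcal O\cup\{0\}$, moves by more than 1 within some cell is at most $CRTm\,e^{-cm}\le h$.

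The contribution of $W_2$ is bounded by $|Y_0'|+a|Y'_{\boldsymbol\omega}|$, where $Y'_\omega$ is defined like $Y_\omega$ but with $(\tau^2-\bar\tau^2)^{1/2}dW_2$. Here $\delta_h:=\sup(\tau^2-\bar\tau^2)\to0$, and $\boldsymbol\omega$ is independent of $W_2$. Apply the reflection principle on each unit interval. For fixed $\epsilon>0$, this contribution exceeds $\epsilon\sqrt{2L}$ somewhere on $[0,T]$ with probability at most $CT\exp(-c\epsilon^2L/\delta_h)\le h$.

We conclude that, for some $c>0$ and all small $h$,
$$\mathbb P\Big(\min_{\omega\in\mathcal O}D(K_\omega,h)>u''\Big)\le h^c.$$

*Step 4: all bandwidths.* Choose $\delta>0$ with $u''\sqrt{1+\delta}<u$, and apply the Borel–Cantelli lemma along $h_l:=(1+\delta)^{-l}$. For $h_l\le h<h_{l-1}$, take the kernel $K_\omega$ found for $h_l$, and let $K':=(K_\omega)_{[h_l/h]}$. By (7), for large $l$,
$$K'\in\mathcal K_{\exp(h^{-\gamma})},\qquad\|K'\|_2\ge\rho,\qquad D(K',h)\le u.$$
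Some convex combination $K$ of $K'$ and $K_0$ has $\|K\|_2=\rho$. By convexity and Lemma 2, it satisfies $V(K)\le\exp(h^{-\gamma})$ and $D(K,h)\le u$. □

#### 2.1.4 End of the proofs

**Proof of Theorem 1.** By Lemma 1, it suffices to prove the corresponding statements for $D^\star$, a.s. as $h\downarrow0$ and uniformly in $M$. Fix an integer $r\ge2$, and use Lemmas 3 (a) and 4 at the finitely many exponents $1/r,\dots,(r-1)/r$. Write $\gamma:=\log\log M/L$ and $\kappa:=\kappa(h,M)$.

We begin with the lower bounds. If $\gamma\le1-1/r$, round $\gamma$ up to the nearest of these exponents and use Lemma 3 (a). Otherwise $\kappa\le r^{-1/2}$, and we use Lemma 3 (b). In both cases, uniformly over $K\in\mathcal K_M$,
$$D^\pm(K,h)/\|K\|_2\ge\kappa-r^{-1/2}-o(1).$$
Together with Lemma 3 (c), this gives the lower bounds in (3) and (4), on letting $r\to\infty$.

We turn to the upper bounds. If $\gamma\ge1/r$, round $\gamma$ down to the nearest exponent. Lemma 4 provides $K\in\mathcal K_M$ with $\|K\|_2=\rho$ and
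$$D(K,h)\le\max\{1,\rho(\kappa+r^{-1/2})\}+o(1).$$
This gives the bound in (4), and also the bound in (3), because $\rho$ can be taken arbitrarily large.

If $\gamma<1/r$, then $\kappa\ge1-r^{-1/2}$, and Lemma 2 suffices. For (3) use $K_0$. For (4) use $(K_0)_{[\rho^{-2}]}$, which has norm $\rho$ and variation $2\rho^2$. □

**Proof of Theorem 2.** In (i), $\kappa\to1$ uniformly, so the lower bound follows from (3). The upper bound follows from Lemmas 1 and 2.

For (ii), by Lemma 1 and symmetry, it is enough to consider $D^+$. Let $h=h_n$ and $m:=\lfloor\mu L/4\rfloor$. Cut $[-\frac12,\frac12)$ into $m$ equal cells, and let $e_1,\dots,e_m$ be their indicators multiplied by $\sqrt m$. Take $\lfloor|I|/h\rfloor$ points $z_i\in I$ with spacing $h$. Then
$$\eta(e_l,h,z_i)/\sigma(z_i)=s_{i,l}\,g_{i,l},$$
where the $g_{i,l}$ are iid standard normal and the constants $s_{i,l}$ tend to 1 uniformly.

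Choose $i$ to maximize $m^{-1/2}\sum_lg_{i,l}$. Call the maximum $S$, and let $g:=(g_{i,l})_{l\le m}$. Then $S^2/(2L)\to1$ in probability. Also $|g|^2-S^2$ is a $\chi^2_{m-1}$ variable, since sample means are independent of residuals. Hence $|g|^2/(2L)\to1+\mu/8$ in probability.

The kernel $K:=S^{-1}\sum_lg_{i,l}e_l$ has integral 1 and norm $|g|/S$. With probability tending to 1,
$$V(K)\le2m|g|/S\le4m\le M_n.$$
Finally, $\eta(K,h,z_i)/\{\sigma(z_i)\|K\|_2\}=(1+o(1))|g|$, which proves (ii). □

**Proof of (5).** Let $h=h_n$ and $\beta:=\{L/(nh)\}^{1/2}\to0$. Fix $r\ge1$, and set
$$K_1:=(K_0)_{[\beta^2/r^2]},\qquad K:=(1-\beta)K_0+\beta K_1.$$
Then $\|K\|_2\ge r$, and $V(K)\le2+2r^2/\beta\le M_n$ for large $n$. We have $f_{n,K_1,h}\ge0$. By Fact 1, $\mathbb Ef_{n,K_1,h}\le\sup_Jf+o(1)$ on $I$. Thus $\beta D_n^-(K_1,h)\le C$ for large $n$, with $C$ independent of $r$.

Since $D_n^-(K_0,h)\to1$ in probability, we get $D_n^-(K,h)/\|K\|_2\le(C+1)/r+o_{\mathbb P}(1)$. Let $r\to\infty$. □

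### 2.2 Proof of Theorem 3

#### 2.2.1 Notation

Let $N:=\lceil T\rceil+1$. Identify $[-\frac12,N-\frac12)$ with the circle $\mathbb R/N\mathbb Z$, and extend the increments of $W$ periodically. This leaves $\xi_K$ unchanged on $[0,T]$. From now on, convolutions and the norm $\|\cdot\|$ of $L^2$ refer to the circle.

With $\hat q(\nu):=\int q(t)e^{-2\pi\mathrm i\nu t}dt$ for $\nu\in N^{-1}\mathbb Z$, we have
$$\|q\|^2=\frac1N\sum_\nu|\hat q(\nu)|^2,\qquad\|q*v\|\le\sup_\nu|\hat q(\nu)|\,\|v\|.\tag{10}$$
For $j\ge0$, let $\mathbb H_j$ be the space of real trigonometric polynomials with frequencies in the band $j\le|\nu|<j+1$. These spaces are orthogonal and have dimension at most $2N$. The projections $g_j$ of the white noise $dW$ on the $\mathbb H_j$ are independent standard Gaussian vectors. Comparing Fourier coefficients gives, pathwise in $L^2$,
$$\xi_K=\sum_{j\ge0}K*g_j.$$
For a finite set $S$ of indices, write $\mathbb H_S:=\bigoplus_{j\in S}\mathbb H_j$ and $g_S:=\sum_{j\in S}g_j$.

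Let $\mathcal A$ be the set of complex power series $\sum_rc_ry^r$ on $[0,1]$ with $|c_r|\le2\cdot5^r/r!$. They are bounded by $c_1:=2e^5$. Truncating at degree $C\log N$ and rounding the coefficients, we obtain a $1/N$-net $\mathcal N\subset\mathcal A$ for the sup-norm, with
$$\log\#\mathcal N\le C\log^2N.$$

#### 2.2.2 A fact and a lemma

The next fact is Talagrand's inequality [18]. It is stated with the coupling that comes from its one-dimensional form and the chain rule for relative entropy.

**Fact 4** *Let $Y=(Y_1,\dots,Y_d)$ have density $\varphi$ with respect to the standard Gaussian measure. Define $Y_i'$ by applying to $Y_i$ first its conditional df given $Y_1,\dots,Y_{i-1}$, and then the standard normal quantile function. Then $Y_i'$ is standard normal and independent of $(Y_1,\dots,Y_{i-1})$, and*
$$\mathbb E|Y-Y'|^2\le2\,\mathbb E\log\varphi(Y).$$

**Lemma 5** *There are weights $w_j=w_j(K)\ge0$, $j\ge0$, measurable in $K\in\mathcal V_M$, such that the function $y\mapsto\hat K(j+y)$ belongs to $\sqrt{w_j}\,\mathcal A$, and*
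$$\sum_jw_j\le1,\qquad w_j\le M^2/j^2\ \ (j\ge1),\qquad\sum_jw_j\log(j+2)\le C\log M.$$

**Proof.** Put
$$z_{j,r}:=\int K(u)(2u)^re^{-2\pi\mathrm iju}du,\qquad w_j:=\sum_{r\ge0}2^{-r-1}|z_{j,r}|^2.$$
Then $\hat K(j+y)=\sum_rz_{j,r}(-\pi\mathrm iy)^r/r!$ and $|z_{j,r}|\le2^{(r+1)/2}\sqrt{w_j}$. As $\pi\sqrt2<5$, the first claim follows.

Parseval's identity on $[-\frac12,\frac12]$ gives $\sum_j|z_{j,r}|^2\le1$, whence $\sum_jw_j\le1$. The function $K(u)(2u)^r$ has variation at most $2M$, so $|z_{j,r}|\le M/(\pi j)$. For the last bound, split the sum at $j=M^4$ and use the previous two. □

#### 2.2.3 Construction of the coupling

Write $\mathbb Q:=\mathbb P(\cdot\mid\mathcal E)$, $\beta:=\log(1/\mathbb P(\mathcal E))$ and $w_j:=w_j(\mathbf K)$. By dominated convergence, we can fix an integer $m$ so large that
$$c_1^2\sum_{j\ge0}\min(2^{-m},M^2/j^2)\le\mathbb P(\mathcal E)/N^2,\tag{11}$$
where $M^2/0:=\infty$.

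*Step 1: sorting the bands.* For $0\le k\le m$, let
$$S_k:=\{j:2^{-k-1}<w_j\le2^{-k}\}.$$
These random sets are disjoint, and $\sum_k2^{-k}\#S_k\le2$. For $j\in S_k$, the function $2^{k/2}\hat{\mathbf K}(j+\cdot)$ lies in $\mathcal A$. Let $p_j$ be the first element of $\mathcal N$ within distance $1/N$ of it.

The variable $\theta_k:=(S_k,(p_j)_{j\in S_k})$ takes finitely many values, by Lemma 5. It determines a function $q_k\in\mathbb H_{S_k}$ through
$$\hat q_k(j+y):=2^{-k/2}p_j(y),\qquad j\in S_k,\quad y\in\{0,1/N,\dots,1-1/N\}.$$
Here we take the real part at frequency 0, and conjugates at negative frequencies.

Let $q:=\sum_kq_k$. By (10), the bands in $\bigcup_kS_k$ contribute at most $4/N^2$ to $\|\mathbf K-q\|^2$. By (11) and Lemma 5, the other bands contribute at most $2/N^2$. Hence $\|\mathbf K-q\|\le4/N$. With $\alpha:=(1+4/N)^{-1}$, it follows that
$$0\le1-\alpha^2\|q\|^2\le16/N.\tag{12}$$

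*Step 2: the entropy of the choice.* Let $\mathrm{Ent}$ denote Shannon entropy under $\mathbb Q$, and put $\ell_j:=\log\#\mathcal N+2\log(j+2)$. The sum of $\exp(-\sum_{j\in S}\ell_j)$ over all possible values $(S,(p_j)_{j\in S})$ is at most $\prod_{j\ge0}(1+(j+2)^{-2})\le e$. By Gibbs' inequality,
$$\mathrm{Ent}(\theta_k)\le1+\mathbb E_{\mathbb Q}\sum_{j\in S_k}\ell_j.$$
Since $2^{-k}<2w_j$ for $j\in S_k$, Lemma 5 yields
$$\sum_k2^{-k}\,\mathrm{Ent}(\theta_k)\le2+2\,\mathbb E_{\mathbb Q}\sum_jw_j\ell_j\le C(\log M+\log^2N).\tag{13}$$

*Step 3: transport.* Fix $k$ and a value $\vartheta$ of $(\theta_0,\dots,\theta_k)$ of positive $\mathbb Q$-probability $\mathbb Q(\vartheta)$. Given $\vartheta$, the sets $S_0,\dots,S_k$ are fixed. List the coordinates of $g_{S_0},\dots,g_{S_k}$, in this order, in fixed orthonormal bases. Under $\mathbb Q(\cdot\mid\vartheta)$, this vector has density at most $e^\beta/\mathbb Q(\vartheta)$ with respect to the standard Gaussian measure.

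Apply Fact 4 to it, and let $g_k'\in\mathbb H_{S_k}$ be the last block of the transformed vector. Doing this for every $k$ and $\vartheta$ defines $g'_0,\dots,g_m'$. Set
$$\mathcal F_k:=\sigma(\theta_0,\dots,\theta_k,\ g_{S_0},\dots,g_{S_{k-1}}).$$
Under $\mathbb Q$ and given $\mathcal F_k$, the vector $g'_k$ is standard Gaussian in $\mathbb H_{S_k}$. For $k<m$, it is $\mathcal F_{k+1}$-measurable.

Averaging the bound of Fact 4 over $\vartheta$, and using the subadditivity of entropy, gives
$$\mathbb E_{\mathbb Q}\|g_{S_k}-g_k'\|^2\le2\beta+2\sum_{l\le k}\mathrm{Ent}(\theta_l).$$
Therefore, by (13),
$$\Delta:=\mathbb E_{\mathbb Q}\sum_k2^{-k}\|g_{S_k}-g'_k\|^2\le4\beta+4\sum_l2^{-l}\,\mathrm{Ent}(\theta_l)\le C(\beta+\log M+\log^2N).\tag{14}$$

*Step 4: exact normality.* Take $\zeta$ independent of everything else, and define
$$Z(t):=\alpha\sum_{k=0}^m(q_k*g'_k)(t)+(1-\alpha^2\|q\|^2)^{1/2}\,\zeta.$$
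The space $\mathbb H_{S_k}$ is invariant under translations and reflection, and $q_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the variable $(q_k*g_k')(t)=\langle q_k(t-\cdot),g'_k\rangle$ is therefore centered normal with variance $\|q_k\|^2$.

Now $\sum_k\|q_k\|^2=\|q\|^2$ is bounded. Integrating out $\zeta$ and then conditioning successively on $\mathcal F_m,\dots,\mathcal F_0$, we obtain, for all real $s$,
$$\mathbb E_{\mathbb Q}\,e^{\mathrm isZ(t)}=e^{-s^2/2}\,\mathbb E_{\mathbb Q}\prod_{k=0}^m\exp\Big\{\mathrm is\alpha\,(q_k*g'_k)(t)+\tfrac12s^2\alpha^2\|q_k\|^2\Big\}=e^{-s^2/2}.$$
So $Z(t)$ is standard normal under $\mathbb Q$.

*Step 5: the distance.* Decompose
$$\xi_{\mathbf K}-Z=\sum_{j\notin\bigcup S_k}\mathbf K*g_j+\sum_k(\mathbf K-\alpha q_k)*g_{S_k}+\alpha\sum_kq_k*(g_{S_k}-g_k')-(1-\alpha^2\|q\|^2)^{1/2}\zeta.$$
Within each of the three sums, the terms occupy disjoint bands and are orthogonal. We bound the $\mathbb Q$-expectation of the squared norm of each of the four parts, using (10) band by band.

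For the first part, $w_j\le\min(2^{-m},M^2/j^2)$ and $\mathbb E_{\mathbb Q}\|g_j\|^2\le2N/\mathbb P(\mathcal E)$. By (11), it contributes at most $2/N$.

For the second, $|\hat{\mathbf K}-\alpha\hat q_k|\le C2^{-k/2}/N$ on the bands of $S_k$. Also
$$\mathbb E_{\mathbb Q}\sum_k2^{-k}\|g_k'\|^2\le2N\,\mathbb E_{\mathbb Q}\sum_k2^{-k}\#S_k\le4N.$$
So it contributes at most $C(N+\Delta)/N^2$.

The third contributes at most $c_1^2\Delta$, because $|\hat q_k|\le c_12^{-k/2}$. The fourth contributes at most 16, by (12).

Altogether, $\mathbb E_{\mathbb Q}\|\xi_{\mathbf K}-Z\|^2\le C(1+\Delta)$, and (14) gives (6). □

## 3 Some applications

### 3.1 Kernel failure rate estimation

Let $\lambda:=f/(1-F)$ and $\lambda_{n,K,h}:=f_{n,K,h}/(1-F_n)$, and set
$$\widetilde D_n(K,h):=\Big\{\frac{nh}{2\log(1/h)}\Big\}^{1/2}\sup_{x\in I}\Big|\lambda_{n,K,h}(x)-\frac{\mathbb Ef_{n,K,h}(x)}{1-F(x)}\Big|\Big\{\frac{1-H(x)}{\lambda(x)}\Big\}^{1/2}.$$

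**Corollary 2** *Theorems 1 and 2 hold with $\widetilde D_n$ in place of $D_n^\star$.*

**Proof.** The weight in $\widetilde D_n$ equals $(1-F)/\sigma$. By Fact 1, $\sup_I|F_n-F|=O_{\mathbb P}(n^{-1/2})$, and $|\mathbb Ef_{n,K,h}|\le C\|K\|_2$ on $I$ for $(h,M)\in\mathcal P_n$ and $K\in\mathcal K_M$. Hence, uniformly over these,
$$|\widetilde D_n(K,h)-D_n(K,h)|\le o_{\mathbb P}(1)\{D_n(K,h)+\|K\|_2\}.\qquad\square$$

### 3.2 Asymptotic certainty bands

For $b>0$, say that $K$ *covers at width $b$* if, for all $x\in I$,
$$|f_{n,K,h_n}(x)-\mathbb Ef_{n,K,h_n}(x)|\le b\,\sigma(x)\|K\|_2\Big\{\frac{2\log(1/h_n)}{nh_n}\Big\}^{1/2}.$$
For fixed $M$, the bands of [14] have the single critical width $b=1$. For growing $M$, covering with some kernel and covering with all kernels have different thresholds. The next statement is immediate from Theorems 1 and 2.

**Corollary 3** *Assume (1), and let $(h_n,M_n)\in\mathcal P_n$ with $\kappa(h_n,M_n)\to\kappa_0$. The probability that some $K\in\mathcal K_{M_n}$ covers at width $b$ tends to 1 if $b>\kappa_0$, and to 0 if $b<\kappa_0$. The probability that every $K\in\mathcal K_{M_n}$ covers at width $b$ tends to 1 for each $b>1$ if and only if $M_n=o(\log(1/h_n))$.*

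### 3.3 Integral functionals of moving averages

Theorem 3 also controls averages of $\xi_K$, from both sides and for all kernels at once.

**Corollary 4** *Let $\phi$ be 1-Lipschitz, $T\ge3$, $M\ge2$ and $s>0$. Then*
$$\mathbb P\Big(\sup_{K\in\mathcal V_M}\Big|\frac1T\int_0^T\phi(\xi_K(t))\,dt-\mathbb E\phi(\zeta)\Big|>s\Big)\le2M\exp\Big(\log^2T-\frac{Ts^2}{c_0}\Big).$$

**Proof.** Let $\mathcal E$ be the event that the difference, without the modulus, exceeds $s$ for some $K$, and let $\mathbf K$ be a witness. If $\mathbb P(\mathcal E)>0$, Theorem 3 and the Cauchy–Schwarz inequality give
$$Ts^2\le c_0\{\log M+\log^2T+\log(1/\mathbb P(\mathcal E))\}.$$
Repeat the argument with $-\phi$. □

Taking $\phi(y)=|y|$ gives a statement of Dvoretzky type. The step functions with $d$ equal steps on $[-\frac12,\frac12)$ form a Euclidean space whose unit sphere lies in $\mathcal V_{2d}$. Suppose that $T\to\infty$ and $\log d=o(T)$. Then, with probability tending to 1, convolution with a single white noise embeds this space into $L^1[0,T]$ with distortion $1+o(1)$.
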